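# Proper Distributed Learning of Halfspaces Needs Superlinear Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two parties who each hold labeled examples from a known domain of $n$ points in $\mathbb R^d$, with all labels given by one unknown halfspace. They want a classifier that fits both samples. If any classifier is allowed, $\tilde O(d\log n)$ bits of communication suffice. Whether the same is possible when the output must be a halfspace has remained open. So has the corresponding question for deciding whether a consistent halfspace exists, known as convex set disjointness. There, the bounds of Braverman, Kol, Moran and Saxena leave a gap between $d\log n$ and $d^2\log n$.

We answer both questions negatively. For every $n\ge d^{C\log d}$, we construct a domain on which randomized protocols for either task need $\Omega(d^{3/2}\log n/\log^2 d)$ bits. For each fixed $\eta>0$, domains of polynomial size already require $\Omega(d^{3/2-\eta}\log n)$ bits. A polynomial separation between proper and improper learning also holds when a whole example can be sent at unit cost.

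The proof places almost $\sqrt d$ independent problems, each with communication cost about $d$, in a single linear program with $d$ variables. The problems use the same variables at successively smaller scales.

## 1 Introduction

When training data is stored on several machines, moving it can cost more than processing it. Distributed learning asks how little the machines can say to each other and still fit all of their data [BBFM12, DPSV12, KLMY19]. A basic test case has two machines, a split of the data that may be adversarial, and labels given by a halfspace.

This case has efficient solutions. Boosting reaches error $\epsilon$ after exchanging $O(d\log(1/\epsilon))$ examples [BBFM12, DPSV12]. On a known domain of $n$ points, $\tilde O(d\log n)$ bits suffice to fit every example [BKMS21]. This is about the number of bits needed to name the target's labeling of the domain.

**Proper and Improper Protocols.** These protocols are *improper*: their outputs are assembled from several classifiers and need not be halfspaces. They may also fit data that no halfspace fits, so they do not tell us whether the data is linearly separable. Deciding separability is equivalent to deciding the feasibility of a linear program whose constraints are divided between the parties. The best known protocol for it uses $\tilde O(d^2\log n)$ bits, and the best known lower bound is of order $d\log n$ [BKMS21].

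*Can two parties find a consistent halfspace, or decide whether one exists, with communication nearly linear in the dimension?*

**Example: Covering $k$ Coordinates.** Let Alice hold $A\subseteq[k]$ and Bob hold $B\subseteq[k]$. Consider the system
$$r_i\le 0\quad (i\in A\cup B),\qquad r_1+\dots+r_k\ge 1 .$$
It is feasible exactly when some index is missing from $A\cup B$. Deciding this is set disjointness, so $k$ variables force $\Omega(k)$ bits of communication. Several instances on separate variables cost more, but the dimension grows by the same factor. To get a superlinear bound, the instances must share their variables.

**Definition 1.1 (Two-Party Learning of Halfspaces).** A finite domain $U\subset\mathbb R^d$ is known to both parties. Alice and Bob receive samples $S_A,S_B\subseteq U\times\{\pm1\}$, with the promise that some halfspace labels $S_A\cup S_B$ correctly. A *learning protocol* outputs a classifier that is correct on $S_A\cup S_B$. It is *proper* if its output is a halfspace.

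In *convex set disjointness*, $\mathrm{CSD}_U$, the parties receive $X,Y\subseteq U$ and decide whether $\mathrm{conv}(X)\cap\mathrm{conv}(Y)=\emptyset$.

Protocols may use public randomness and unlimited computation, and must succeed with probability at least $2/3$. The *cost* of a protocol is the worst-case number of bits sent.

**Covering $k$ Coordinates (cont.)** Suppose that $k\ge3$ and the index $i^*$ is missing. The point with $r_{i^*}=k-\frac12$ and all other coordinates $-\frac12$ satisfies every inequality strictly. A tiny translated copy of a second instance therefore fits around this point. The translation has a description of only $\log k$ bits. Unfortunately, a party who sees the translated inequalities can read off $i^*$, and the first instance becomes trivial.

*Can a linear program move each instance to the right place, without either party knowing where that place is?*

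### 1.1 Our Results

**A Superlinear Lower Bound.** We show that it can, and deduce the following theorem.

**Theorem 1.2.** *There is an absolute constant $C\in\mathbb N$ with the following property. Let $d\ge C$, let $L$ be an integer with $2\le L\le\log d$, and let $n\ge d^{CL}$. There is a domain $U\subset\mathbb R^d$ of $n$ points such that every protocol for $\mathrm{CSD}_U$, and every proper learning protocol over $U$, has cost*
$$\Omega\!\left(\frac{d^{3/2}\log n}{L^2\,d^{1/(2L)}}\right).$$

Taking $L=\lfloor\log d\rfloor$ gives $\Omega(d^{3/2}\log n/\log^2d)$ for all $n\ge d^{C\log d}$. Taking $L$ constant gives $\Omega_\eta(d^{3/2-\eta}\log n)$ for all $n\ge d^{C_\eta}$.

Thus no protocol has cost $d\cdot\mathrm{polylog}(n)$. Since the bound holds for arbitrarily large $n$, it also excludes cost $\tilde O(d\log n)+g(d)$ for every function $g$. It does not determine the exact exponent of $d$, which for convex set disjointness now lies between $3/2$ and $2$.

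**Examples at Unit Cost, and Streams.** In the model of [KLMY19], the domain is all of $\mathbb R^d$. A party may send one bit, or one of its own examples, for one unit. The goal is error at most $\epsilon$ on the joint sample.

**Corollary 1.3.** *Let $d,L$ be as in Theorem 1.2 and let $\epsilon<\frac12 d^{-CL}$. Properly learning halfspaces in $\mathbb R^d$ to error $\epsilon$ takes $\Omega(d^{3/2-1/(2L)}/L^2)$ units.*

For a suitable $\epsilon=1/\mathrm{poly}(d)$, proper learning therefore takes $\Omega(d^{1.49})$ units, while boosting sends $O(d\log d)$ examples. We also obtain a trade-off for streaming algorithms.

**Corollary 1.4.** *Let $U$ be the domain of Theorem 1.2. Suppose a randomized algorithm with $P$ passes and $s$ bits of memory decides whether a stream of labeled points from $U$ is linearly separable. Then $Ps=\Omega(d^{3/2-1/(2L)}\log n/L^2)$.*

| Task | Cost measure | Upper bound | Earlier lower bound | This paper |
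|---|---|---|---|---|
| Improper learning | bits | $\tilde O(d\log n)$ | $\tilde\Omega(d\log n)$ | |
| Convex set disjointness | bits | $\tilde O(d^2\log n)$ | $\tilde\Omega(d\log n)$ | $\tilde\Omega(d^{3/2}\log n)$ |
| Improper learning | units | $\tilde O(d\log\frac1\epsilon)$ | $\tilde\Omega(d+\log\frac1\epsilon)$ | |
| Proper learning | units | $\mathrm{poly}(d,\log\frac1\epsilon)$ | $\tilde\Omega(d+\log\frac1\epsilon)$ | $\tilde\Omega(d^{3/2})$ |

*Table 1: Bounds for $n,\,1/\epsilon>2d^{C\log d}$. The earlier results in bits are from [BKMS21], and those in units are from [BBFM12, DPSV12, KLMY19]. The new bound in bits applies to proper learning as well.*

### 1.2 Related Models and Earlier Work

**Distributed Learning.** Boosting protocols were introduced in [BBFM12, DPSV12]. Kane, Livni, Moran and Yehudayoff [KLMY19] characterized the classes that can be properly learned with polylogarithmic communication, and they studied convex set disjointness. Their separations between proper and improper learning use other classes, since halfspaces of fixed dimension are efficiently learnable in both senses. The closest work is [BKMS21], whose model we use and whose lower bound we improve.

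**Distributed Linear Programming.** Assadi, Karpov and Zhang [AKZ19] study trade-offs between rounds and communication in low dimension. The papers [VWW20, GLP+24] measure cost in terms of the bit length of the coefficients. Our domains are small but have very long coordinates, so our result does not improve bounds of that kind. Some ill-conditioning is necessary for our result, because cutting-plane methods solve well-conditioned programs after exchanging $\tilde O(d)$ constraints. This is how [BBE+22] obtain nearly linear communication for bipartite matching.

**Pointer Functions and Cheat Sheets.** Both answers to convex set disjointness have certificates of $O(d\log n)$ bits. One is a halfspace labeling of $U$, and the other is an inseparable set of at most $d+2$ points. An embedding of set disjointness therefore cannot prove Theorem 1.2.

Our hard problem comes from work on functions that are hard despite having short certificates. Göös, Pitassi and Watson [GPW18] introduced tables in which an all-ones column points to a zero in every other column. They combined several such tables to get an exponent $3/2$ against the partition number; see [AKK16, ABB+16] for stronger and randomized separations. We hide the pointers with the cheat sheets of Aaronson, Ben-David and Kothari [ABK16], and we pass from queries to communication with the lifting theorem of [GPW20].

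Our contribution is to realize such a problem by a linear program with few variables and few possible constraints. This also uses the classical idea of simulating a computation by linear inequalities [DLR79], and the logarithmic method of Bentley and Saxe [BS80].

**Organization.** Section 2 describes the hard problem. Section 3 explains how it becomes a linear program, and Section 4 lists open questions. Complete proofs are in the appendices.

## 2 A Hard Problem with Short Hints

This section and the next are informal, and they ignore logarithmic factors in $d$. Appendix B contains the details for this section.

The input has $T\approx k$ independent parts, called *rounds*. Each round contains a binary table with $2k$ columns of $k$ bits. One column in each half is *full*, meaning that all of its bits are 1. The indices of these two columns form the *address* of the round. The task is to compute a parity that depends on every address.

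Each round also contains one *sheet* for each of the $k^2$ possible addresses. The sheet at the true address gives a *hint* for each column that is not full: the position of one of its zeros.

The hints do not help a query algorithm. With much fewer than $k^2$ queries to a round, it finds few of the zeros and opens few of the sheets. Over all rounds it needs about $k^3$ queries.

We split every input bit between the parties. Alice gets a pointer $x\in[\ell]$, Bob gets a string $y\in\{0,1\}^\ell$, and the bit is $y(x)$. By the lifting theorem, the resulting problem needs about $k^3\log\ell$ bits of communication.

## 3 Packing the Problem into a Small Linear Program

The tables contain about $k^3$ bits, and we can afford only $d=O(k^2)$ variables. Appendix C gives the full construction, which has three parts.

### 3.1 Computing with Guarded Inequalities

We store an integer $v$ in a *cell* of two variables, as the point $(\alpha,\beta)=(v,v^2)$. The affine function $\beta-2u\alpha+u^2$ is then zero if $u=v$, and at least 1 for every other integer $u$. Adding a large multiple of this function to the right side of an inequality switches the inequality off unless the cell holds $u$.

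In this way a party can supply one version of an inequality for each possible content of a few cells, without knowing which version applies. For example, the program can copy the correct sheet into cells once it has the address.

### 3.2 Reusing the Variables of a Column

Each column is tested in a *bank* of $O(k)$ variables, by a variant of the covering example. A full column forces the address cell to take its index. Its inequalities are then tight, so we retire its bank. This happens twice per round and uses $O(kT)$ variables in total.

Every other column has a strictly feasible point, determined by its hint and one of Alice's pointers. The next round reuses the same bank, at a smaller scale around this point. The program knows the point because it has read the sheet. The parties, who only supplied all possible versions, do not.

### 3.3 Keeping the Domain Small

The translation of a variable depends on the hints of earlier rounds. Supplying one version for every history would make $\log n$ about $T$ times larger and cancel the gain.

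However, each position in a column is hinted only a few times. We keep past hints in a few sorted lists, so that a small number of adjacent entries certify all the hints for one position. Every inequality is then guarded by $O(L)$ cells, which gives $\log n=O(L\log\ell)$.

## 4 Conclusion and Open Questions

We have shown that asking for a halfspace as output raises the communication cost of learning halfspaces by a polynomial factor in the dimension.

Our construction balances the $k$ variables lost to a full column against the $k$ hints stored in each round. This balance produces the exponent $3/2$. For partition numbers, recursion raises the corresponding exponent to $2-o(1)$ [AKK16], but we do not know how to carry out that recursion inside a linear program. *Does convex set disjointness have a protocol of cost $\tilde O(d^{3/2}\log n)$?*

Our domains are designed for the lower bound. *Does a polynomial gap between proper and improper learning also occur on the Boolean cube?*

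## References

[ABB+16] A. Anshu, A. Belovs, S. Ben-David, M. Göös, R. Jain, R. Kothari, T. Lee, M. Santha. Separations in communication complexity using cheat sheets and information complexity. FOCS 2016.

[ABK16] S. Aaronson, S. Ben-David, R. Kothari. Separations in query complexity using cheat sheets. STOC 2016.

[AKK16] A. Ambainis, M. Kokainis, R. Kothari. Nearly optimal separations between communication (or query) complexity and partitions. CCC 2016.

[AKZ19] S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. PODS 2019.

[BBE+22] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay, D. Nanongkai. Nearly optimal communication and query complexity of bipartite matching. FOCS 2022.

[BBFM12] M.-F. Balcan, A. Blum, S. Fine, Y. Mansour. Distributed learning, communication complexity and privacy. COLT 2012.

[BKMS21] M. Braverman, G. Kol, S. Moran, R. R. Saxena. Near optimal distributed learning of halfspaces for two parties. COLT 2021.

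[BS80] J. L. Bentley, J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.

[DLR79] D. Dobkin, R. J. Lipton, S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 1979.

[DPSV12] H. Daumé III, J. M. Phillips, A. Saha, S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. ALT 2012.

[GLP+24] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC 2024.

[GPW18] M. Göös, T. Pitassi, T. Watson. Deterministic communication vs. partition number. *SIAM Journal on Computing*, 2018.

[GPW20] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. *SIAM Journal on Computing*, 2020.

[KLMY19] D. M. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. COLT 2019.

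[VWW20] S. S. Vempala, R. Wang, D. P. Woodruff. The communication complexity of optimization. SODA 2020.

## Appendix A. Notation and Preliminaries

Logarithms are base 2, and $[k]=\{1,\dots,k\}$. In the appendices, all constants hidden by $O$ and $\Omega$ are absolute. We identify an affine function $e$ with the inequality $e(p)\le0$. A set of inequalities is *feasible* if some point satisfies all of them.

For a partial Boolean function $f$, let $R(f)$ be its randomized query complexity with error $1/3$. We use the following lifting theorem.

**Theorem A.1 ([GPW20]).** *Let $f$ be a partial Boolean function on $\{0,1\}^N$ and let $\ell=N^{256}$. Alice receives $x\in[\ell]^N$ and Bob receives $y\in(\{0,1\}^\ell)^N$. They are promised that $z=(y_j(x_j))_{j\in[N]}$ lies in the domain of $f$. Every randomized protocol that computes $f(z)$ with error at most $1/3$ has cost $\Omega(R(f)\log N)$.*

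The next two reductions are standard (see [KLMY19, BKMS21]). We prove the forms that we need.

**Lemma A.2.** *Let $\mathcal J$ be a finite set of inequalities on $\mathbb R^D$. There is a domain $U\subset\mathbb R^{D+1}$ with $|U|\le3|\mathcal J|+4$ and the following property. A protocol of cost $c$ for $\mathrm{CSD}_U$ yields a protocol of cost $c+1$ that decides whether $\Sigma_A\cup\Sigma_B$ is feasible, where Alice holds $\Sigma_A\subseteq\mathcal J$ and Bob holds $\Sigma_B\subseteq\mathcal J$.*

*Proof.* By Farkas' lemma, each infeasible $\Sigma\subseteq\mathcal J$ has a convex combination that is a positive constant function. Fix one for each such $\Sigma$, and let $\eta>0$ be smaller than all these constants. Then $\Sigma$ is feasible if and only if some $p$ has $e(p)<\eta$ for all $e\in\Sigma$.

Define $v_e\in\mathbb R^{D+1}$ by $\langle v_e,(p,1)\rangle=\eta-e(p)$, and let $v_0=(0,\dots,0,1)$. Put $V_A=\{v_0\}\cup\{v_e:e\in\Sigma_A\}$. Define $V_B$ and $V$ in the same way from $\Sigma_B$ and $\mathcal J$. The system $\Sigma_A\cup\Sigma_B$ is feasible if and only if some linear function is positive on $V_A\cup V_B$. This is equivalent to $0\notin\mathrm{conv}(V_A\cup V_B)$.

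Bob first uses one bit to say whether $\Sigma_B$ is feasible. We may assume that it is, so $0\notin\mathrm{conv}(V_B)$. If the union is infeasible, then
$$\theta v+(1-\theta)v'=0\quad\text{for some }v\in\mathrm{conv}(V_A),\ v'\in\mathrm{conv}(V_B),\ \theta\in(0,1].$$
Fix such a representation for each of the finitely many pairs $(\Sigma_A,\Sigma_B)$ in question. Let $\lambda\in(0,1]$ be a lower bound on all the values $\theta$ that occur.

Set $U=V\cup\lambda V\cup(-V)\cup\{0\}$. The parties run the given protocol on
$$X=V_A\cup\lambda V_A,\qquad Y=(-V_B)\cup\{0\}.$$
If the union is feasible, some linear function is positive on $X$ and nonpositive on $Y$, so the hulls are disjoint. Otherwise $\theta v=-(1-\theta)v'$ lies in both hulls. ∎

**Lemma A.3.** *Let $U\subset\mathbb R^d$ have $n\ge2$ points. A proper learning protocol over $U$ of cost $c$ yields a protocol for $\mathrm{CSD}_U$ of cost $c+O(d\log n)$. This holds even if only one party obtains the output.*

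*Proof.* Label $X$ positive and $Y$ negative, and run the learner. If it exceeds its cost or produces no halfspace, answer that the hulls intersect. Otherwise the party with the halfspace sends its restriction to $U$. By Sauer's lemma this takes $O(d\log n)$ bits. The parties answer "disjoint" exactly when this labeling is correct on both samples.

If the hulls intersect, no halfspace passes this test. If they are disjoint, the learner's promise holds, and it succeeds with probability at least $2/3$. ∎

## Appendix B. Details for Section 2

### B.1 The Function

Let $k\ge128$ be a power of two and let $L\ge2$ be an integer. Put
$$b=\lceil k^{1/L}\rceil,\qquad T=\lfloor k/(bL)\rfloor,$$
and assume that $T\ge1$. Since $\log k\le L\log b\le bL$, we have
$$T<k\le b^L,\qquad bLT\le k,\qquad T\log k\le k.\tag{1}$$

For each round $t\in[T]$, the input $z$ contains:

- a table of bits $z_{t,g,i}$, where $g\in[2k]$ is the column and $i\in[k]$ is the position;
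- for each pair $(a,a')\in[k]\times\{k+1,\dots,2k\}$, a sheet of $2k\log k$ bits, read as a list of $2k$ elements of $[k]$.

By (1), the input has at most $4k^4$ bits. Column $g$ is *full* in round $t$ if $z_{t,g,i}=1$ for all $i$.

**Definition B.1 (Legal Inputs).** The input $z$ is *legal* if the following hold.

1. Each round $t$ has exactly one full column $a_t\le k$ and exactly one full column $a'_t>k$.
2. Let $(h_{t,g})_{g\in[2k]}$ be the list on sheet $(a_t,a'_t)$ of round $t$. Then $z_{t,g,h_{t,g}}=0$ for every $g\notin\{a_t,a'_t\}$.
3. For every $g$ and $i$, at most $3L$ rounds $t$ have $h_{t,g}=i$.

For legal $z$, define $f(z)=(a_1+\dots+a_T)\bmod 2$.

### B.2 Its Query Complexity

**Lemma B.2.** $R(f)=\Omega(Tk^2)$.

*Proof.* Choose all $h_{t,g}$, $a_t$ and $a'_t$ independently and uniformly from their ranges. Set $z_{t,g,i}=0$ exactly when $i=h_{t,g}$ and $g\notin\{a_t,a'_t\}$. In round $t$, write $(h_{t,g})_g$ on sheet $(a_t,a'_t)$ and fill the other sheets with zero bits.

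Conditions 1 and 2 of Definition B.1 always hold. By (1), condition 3 fails with probability at most
$$2k^2\,(T/k)^{3L}\le 2k^2\,b^{-3L}\le 2/k .$$
Let $Q=R(f)$. By fixing the random coins, we get a decision tree of depth at most $Q$ that outputs $\sum_t a_t\bmod2$ with probability at least $\frac23(1-2/k)\ge0.65$. We may assume that it never repeats a query.

Fix a round $t$ that receives at most $Q/T$ queries in expectation, and let $q=k^2/128$. Modify the tree to stop and output 0 just before its $(q+1)$-st query to round $t$. By Markov's inequality, the modified tree succeeds with probability at least
$$0.65-\frac{Q}{Tq}.\tag{2}$$

Obtain $z^\circ$ from $z$ by two changes in round $t$. Set the bit at position $h_{t,g}$ to 0 in each of the two full columns $g$, and fill sheet $(a_t,a'_t)$ with zero bits. The pair $(a_t,a'_t)$ is independent of $z^\circ$, and $z^\circ$ determines the other addresses. So on input $z^\circ$, the modified tree outputs $\sum_\tau a_\tau\bmod 2$ with probability exactly $1/2$.

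We now bound the number of zeros of table $t$ that the tree finds on $z^\circ$. Each column of this table has one zero, at an independent uniform position. If a column has received fewer than $k/2$ queries, its next query finds the zero with conditional probability at most $2/k$. At most $2q/k$ columns receive $k/2$ or more queries. The expected number of zeros found is therefore at most $4q/k$.

The runs on $z$ and $z^\circ$ agree unless the run on $z^\circ$ finds the zero in column $a_t$ or $a'_t$, or queries sheet $(a_t,a'_t)$. By independence, this has probability at most
$$\frac{4q}{k^2}+\frac{q}{k^2}<0.04 .$$
Hence the modified tree succeeds on $z$ with probability less than $0.54$. Comparing with (2) gives $Q\ge0.11\,Tq$. ∎

## Appendix C. Details for Section 3

Fix an integer $\ell\ge k$. For every bit of $z$, Alice holds a pointer in $[\ell]$ and Bob holds a string in $\{0,1\}^\ell$, as in Theorem A.1. In particular, $z_{t,g,i}=y_{t,g,i}(x_{t,g,i})$. We call the pair $(x,y)$ *legal* if $z$ is legal. This appendix proves the following theorem.

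**Theorem C.1.** *There are a dimension $D=O(k^2)$, a set $\mathcal J$ of at most $\ell^{O(L)}$ inequalities on $\mathbb R^D$, and maps $x\mapsto\Sigma_A(x)\subseteq\mathcal J$ and $y\mapsto\Sigma_B(y)\subseteq\mathcal J$, such that for every legal pair,*
$$\Sigma_A(x)\cup\Sigma_B(y)\text{ is feasible}\iff f(z)=0 .$$

### C.1 Cells

A *cell* is a function on legal pairs that takes at most $\ell^3$ values. We code its values by distinct integers, and values that are already integers code themselves. A *condition* is a conjunction of at most $6L$ equations $\gamma=v$, where $\gamma$ is a cell and $v$ is one of its possible values. The empty condition is allowed.

**Definition C.2 (Derivable Statements).** Let $\mathcal C$ be a set of cells. A statement about legal pairs is *derivable from $\mathcal C$ at $(x,y)$* if some condition $\Gamma$ on cells of $\mathcal C$ is true at $(x,y)$ and has at least one of these properties:

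- the statement holds at every legal pair $(x,y')$ that satisfies $\Gamma$;
- the statement holds at every legal pair $(x',y)$ that satisfies $\Gamma$.

In words, one of the parties could deduce the statement from $\Gamma$ and its own input.

For $t\in[T]$, let $t^-$ be the number obtained by setting the lowest nonzero base-$b$ digit of $t$ to zero. Let $I_t=\{t^-+1,\dots,t\}$. Starting from $t-1$ and repeatedly applying $s\mapsto s^-$, we visit $t^-$ and reach 0 in at most $L$ steps, because $T<b^L$. Consequently,
$$[t-1]\text{ and }I_t\setminus\{t\}\text{ are each a disjoint union of at most }L\text{ intervals }I_s\text{ with }s<t.\tag{3}$$

We now define the cells. They are ordered by round, and within round $t$ as follows.

1. **Bank cells** $\kappa_{t,g}$, for $g\in[2k]$. We set $\kappa_{1,g}=g$ and
$$\kappa_{t+1,g}=\begin{cases}2k+2t-1&\text{if }g=a_t,\\ 2k+2t&\text{if }g=a'_t,\\ \kappa_{t,g}&\text{otherwise.}\end{cases}$$
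2. **Address cells** $a_t$ and $a'_t$.
3. **The parity cell** $\pi_t=(a_1+\dots+a_t)\bmod2$.
4. **Reading cells.** For each $g$, and for $j=1,\dots,\log k$ in order, there is a cell $P_{t,g,j}$ followed by a cell $H_{t,g,j}$. The first is Alice's pointer for the $j$-th bit of the $g$-th entry of sheet $(a_t,a'_t)$. The second is the string of the first $j$ bits of $h_{t,g}$.
5. **Record cells** $\rho_{t,g}=(h_{t,g},\,t,\,x_{t,g,h_{t,g}})$, for $g\in[2k]$.
6. **List cells.** For each $g$, let $\Lambda_{t,g}$ be the list of the records $\rho_{\tau,g}$ with $\tau\in I_t$, in lexicographic order. Each of its $|I_t|$ entries is a cell.

For $t\in[T]$, let
$$\mathcal R_{t,g,i}=\{\rho_{\tau,g}:\tau<t,\ h_{\tau,g}=i\}.$$
By legality, this set has at most $3L$ elements.

**Lemma C.3.** *There are $O(k^2)$ cells. At every legal pair:*

*(a) The value of each cell other than an address cell is derivable from the earlier cells.*

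*(b) For all $t,g,i$, there is a true condition of at most $5L$ equations, on cells of rounds before $t$, such that all legal pairs satisfying it have the same set $\mathcal R_{t,g,i}$.*

*Proof.* Items 1–5 contain $O(kT\log k)=O(k^2)$ cells, by (1). For $0\le e<L$, at most $T/b^e$ rounds have their lowest nonzero digit in position $e$, and each of them has $|I_t|<b^{e+1}$. So $\sum_t|I_t|\le bLT\le k$, and there are at most $2k^2$ list cells.

(a) Each bank cell and parity cell is determined by at most three earlier cells. Alice's input determines $P_{t,g,j}$ once $a_t$ and $a'_t$ are given. Bob's input determines $H_{t,g,j}$ once $a_t$, $a'_t$, $P_{t,g,j}$ and, for $j>1$, $H_{t,g,j-1}$ are given. Alice's input determines $\rho_{t,g}$ once $H_{t,g,\log k}$ is given.

Now consider an entry of $\Lambda_{t,g}$, with value $\rho$. By (3), $\Lambda_{t,g}$ is the merge of at most $L$ earlier lists and the one-element list $(\rho_{t,g})$. The records in these lists are distinct, and the lengths of the lists do not depend on the input. In each list, fix the last entry that is at most $\rho$ and the first entry that exceeds $\rho$, whenever these exist.

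This uses at most $2(L+1)$ equations. They show that $\rho$ occurs in one of the lists, and they determine how many entries of each list are at most $\rho$. So they determine the position of $\rho$ in $\Lambda_{t,g}$.

(b) By (3), the records $\rho_{\tau,g}$ with $\tau<t$ are divided among at most $L$ lists from earlier rounds. In each list, fix all entries with first coordinate $i$. Also fix the last entry with a smaller first coordinate and the first entry with a larger one, whenever these exist.

This uses at most $3L+2L$ equations. In any legal pair satisfying them, no other entry of these lists has first coordinate $i$, because the lists are sorted. ∎

### C.2 An Ideal System

We first define a system $E(x,y)$ that depends on both inputs. Section C.3 divides it between the parties.

**Variables.** Each cell $\gamma$ has two real variables $\alpha_\gamma,\beta_\gamma$. For an integer $v$, define the affine function
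$$\mathrm{pen}_{\gamma,v}=\beta_\gamma-2v\alpha_\gamma+v^2 .$$
Fix a legal pair, and let $v^*$ be the value of $\gamma$ there. A point *encodes* $\gamma$ if $(\alpha_\gamma,\beta_\gamma)=(v^*,(v^*)^2)$. In that case $\mathrm{pen}_{\gamma,v}=(v-v^*)^2$ for all $v$. A point *respects* $\gamma$ if it satisfies $\mathrm{pen}_{\gamma,v^*}\le0$.

For each $\kappa\in[2k+2T]$, *bank* $\kappa$ consists of $k$ vector variables $r_{\kappa,1},\dots,r_{\kappa,k}\in\mathbb R^4$. The total number of real variables is $D=O(k^2)$.

**Moves.** For $j\in[\ell]$, define linear forms on $\mathbb R^4$ by
$$\varphi_j(w)=j^2w_1-2jw_2+w_3,\qquad \mathrm{out}(w)=w_4 .$$
Define the vectors
$$u_0=(0,0,-1,-2),\qquad u_j=k\,(4,\ 4j,\ 4j^2-1,\ 2)\quad(j\in[\ell]).$$
For $j,j'\in[\ell]$ we have $\varphi_{j'}(u_j)=k\,(4(j-j')^2-1)$. Therefore
$$\varphi_j(u_0)=-1,\qquad(\mathrm{out}-\varphi_j)(u_0)=-1,\tag{4}$$
$$\varphi_j(u_j)\le-1,\qquad(\mathrm{out}-\varphi_{j'})(u_j)\le-1\quad\text{for }j'\ne j.\tag{5}$$

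Let $K$ be the largest absolute value taken by any of the forms $\varphi_j$ and $\mathrm{out}-\varphi_j$ on any of $u_0,\dots,u_\ell$. Put $\delta=1/(K+1)$, so that $K\sum_{s\ge1}\delta^s=1$.

Define the *moves* $m_{t,g,i}$ for $t\in[T]$, and the *offsets* $o_{t,g,i}$ for $t\in[T+1]$, by
$$m_{t,g,i}=\begin{cases}u_{x_{t,g,i}}&\text{if }i=h_{t,g},\\ u_0&\text{otherwise,}\end{cases}\qquad\qquad o_{t,g,i}=\sum_{\tau<t}\delta^\tau m_{\tau,g,i}.$$
For $t\in[T]$, the offset $o_{t,g,i}$ is determined by $t$ and $\mathcal R_{t,g,i}$. Moreover, on every legal pair,
$$\sum_i\mathrm{out}(m_{t,g,i})=2k-2(k-1)=2,\qquad\sum_i\mathrm{out}(o_{t,g,i})=2\sum_{\tau<t}\delta^\tau .\tag{6}$$

**Inequalities.** Write $\bar r_{t,g,i}=r_{\kappa_{t,g},i}-o_{t,g,i}$. The system $E(x,y)$ consists of the following inequalities.

- **(E1)** $\mathrm{pen}_{\gamma,v}\le0$, for each cell $\gamma$ other than an address cell, where $v$ is its value.
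- **(E2)** $\varphi_{x_{t,g,i}}(\bar r_{t,g,i})\le0$, for all $t,g,i$.
- **(E3)** $(\mathrm{out}-\varphi_j)(\bar r_{t,g,i})\le0$, for all $t,g,i$ and all $j$ with $y_{t,g,i}(j)=1$.
- **(E4)** $\delta^T\,\mathrm{pen}_{\gamma,g}\le k^2\sum_i\mathrm{out}(\bar r_{t,g,i})$, for all $t,g$. Here $\gamma$ is the cell $a_t$ if $g\le k$, and the cell $a'_t$ otherwise.
- **(E5)** $1\le0$, included only if $f(z)=1$.

Let $\mathcal E$ be the union of the systems $E(x,y)$ over all legal pairs. It contains $O(k^2\ell^3)$ inequalities of type (E1). An inequality of type (E2) or (E3) is specified by $t$, $i$, a bank, an element of $[\ell]$ and at most $3L$ records. By (6), an inequality of type (E4) is specified by $t$, $g$ and a bank. Since $\ell\ge k$, we conclude that
$$|\mathcal E|\le\ell^{O(L)}.\tag{7}$$

**Lemma C.4.** *If $(x,y)$ is legal and $f(z)=0$, then $E(x,y)$ has a solution $p^*(x,y)$ that encodes every cell.*

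*Proof.* Set the cell variables so that every cell is encoded. Then (E1) holds, and (E5) is absent.

For each column $g$, split $[T]$ into maximal intervals on which $\kappa_{t,g}$ is constant. No bank is used for two such intervals, whether of the same column or of different columns. Set the unused banks to zero.

Consider one interval of column $g$, with bank $\kappa$. The column can be full only in the last round of the interval. If it is full in that round, call the round $t^*$. Otherwise the interval ends at $T$, and we put $t^*=T+1$. Set
$$r_{\kappa,i}=o_{t^*,g,i}\qquad(i\in[k]).$$
We check (E2)–(E4) for column $g$ in each round $t$ of the interval.

Suppose first that $t=t^*$. Then $\bar r_{t,g,i}=0$ for all $i$, so (E2) and (E3) hold. The address cell in (E4) has value $g$, so both sides of (E4) are zero.

Now suppose that $t<t^*$. Then
$$\bar r_{t,g,i}=\sum_{\tau=t}^{t^*-1}\delta^\tau m_{\tau,g,i}.$$
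Let $\psi$ be the linear form in one of the inequalities (E2) or (E3) for $(t,g,i)$. We claim that $\psi(m_{t,g,i})\le-1$. If $i\ne h_{t,g}$, this is (4). If $i=h_{t,g}$, legality gives $y_{t,g,i}(x_{t,g,i})=0$, since the column is not full. Thus every index $j$ in (E3) differs from $x_{t,g,i}$, and the claim follows from (5). Hence
$$\psi(\bar r_{t,g,i})\le\delta^t\Big(-1+K\sum_{s\ge1}\delta^s\Big)=0 .$$
Finally, the left side of (E4) is at most $\delta^Tk^2$. By (6), its right side is at least $2\delta^tk^2$. ∎

### C.3 Proof of Theorem C.1

**The two systems.** There are finitely many legal pairs. Choose $M>0$ such that $e(p^*(x,y))\le M$ for every $e\in\mathcal E$ and every point $p^*(x,y)$ of Lemma C.4.

For a condition $\Gamma$ and an inequality $e\in\mathcal E$, let $[\Gamma\Rightarrow e]$ denote the *guarded inequality*
$$e(p)\le M\sum_{(\gamma=v)\in\Gamma}\mathrm{pen}_{\gamma,v}(p).$$
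Let $\mathcal J$ be the set of all guarded inequalities. There are at most $(O(k^2\ell^3))^{6L}$ conditions, so (7) gives $|\mathcal J|\le\ell^{O(L)}$. Define
$$\Sigma_A(x)=\{[\Gamma\Rightarrow e]:\ e\in E(x,y')\text{ for every legal }(x,y')\text{ satisfying }\Gamma\},$$
$$\Sigma_B(y)=\{[\Gamma\Rightarrow e]:\ e\in E(x',y)\text{ for every legal }(x',y)\text{ satisfying }\Gamma\}.$$
Each system depends on one party's input only. Fix a legal pair $(x,y)$ for the rest of the proof.

**If $f(z)=0$, the union is feasible.** We show that $p^*=p^*(x,y)$ satisfies every guarded inequality $[\Gamma\Rightarrow e]$ in either system.

If $\Gamma$ is true at $(x,y)$, then $e\in E(x,y)$ by the definition of the systems. So $e(p^*)\le0$, while the right side is zero. If $\Gamma$ is false, all of its penalties are nonnegative at $p^*$, and one of them is at least 1. The right side is then at least $M\ge e(p^*)$.

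**If the union is feasible, $f(z)=0$.** Let $p$ be a solution. We use the following observation.

> $(\ast)$ If $p$ respects every cell in $\mathcal C$, and the statement "$e$ belongs to the ideal system" is derivable from $\mathcal C$ at $(x,y)$, then $e(p)\le0$.

Indeed, one of the two systems contains $[\Gamma\Rightarrow e]$ for a true condition $\Gamma$ on $\mathcal C$. Every penalty on its right side is nonpositive at $p$.

We prove that $p$ respects every cell, by induction along the order of the cells. For a cell other than an address cell, this follows from Lemma C.3(a), (E1) and $(\ast)$.

Let $\gamma$ be an address cell of round $t$, with value $g$. Fix $i\in[k]$. Take the condition of Lemma C.3(b) and add the true equation for $\kappa_{t,g}$. The result is a true condition with at most $5L+1\le6L$ equations, all on cells before $\gamma$. It determines the bank and the offset in $\bar r_{t,g,i}$.

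Together with Alice's input, this condition shows that the inequality (E2) for $(t,g,i)$ belongs to the ideal system. Together with Bob's input, it shows the same for each inequality (E3) for $(t,g,i)$. By $(\ast)$, the point $p$ satisfies all of them. Column $g$ is full, so $j=x_{t,g,i}$ is one of the indices in (E3). Thus, at $p$,
$$\mathrm{out}(\bar r_{t,g,i})\le\varphi_{x_{t,g,i}}(\bar r_{t,g,i})\le0\qquad\text{for every }i\in[k].$$

By (6), the inequality (E4) for $(t,g)$ is determined by $\kappa_{t,g}$ alone, so $p$ satisfies it too. Its right side is nonpositive. Hence $\mathrm{pen}_{\gamma,g}(p)\le0$, which completes the induction.

In particular, $p$ respects $\pi_T$. If $f(z)=1$, the true condition $\pi_T=1$ shows that (E5) belongs to the ideal system. Then $(\ast)$ gives $1\le0$, a contradiction. ∎

## Appendix D. Proofs of the Main Results

### D.1 Proof of Theorem 1.2

**Theorem D.1 (Theorem 1.2, restated).** *For $d\ge C$, $2\le L\le\log d$ and $n\ge d^{CL}$, there is a domain of $n$ points in $\mathbb R^d$ on which convex set disjointness and proper learning both have cost $\Omega\big(d^{3/2}\log n/(L^2d^{1/(2L)})\big)$.*

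*Proof.* Theorem C.1 and Lemma A.2 produce a domain of dimension at most $C_1k^2$ and size at most $\ell^{C_2L}$, where $C_1,C_2\ge1$ are absolute constants.

Let $k$ be the largest power of two with $C_1k^2\le d$. Then $k=\Theta(\sqrt d)$ and
$$b\le2k^{1/L}\le2d^{1/(2L)}.$$
If $C$ is large enough, then $k\ge128$ and $bL\le2\sqrt k\log d\le k$. Hence $T\ge1$ and $T\ge k/(2bL)$.

Put
$$N=\lfloor n^{1/(256C_2L)}\rfloor,\qquad\ell=N^{256}.$$
If $C\ge768C_2$, then $N\ge d^3\ge4k^4$ and $\log N=\Omega(\log n/L)$. Also $\ell\ge k$ and $\ell^{C_2L}\le n$. After adding zero coordinates and arbitrary extra points, we obtain a domain $U\subset\mathbb R^d$ of exactly $n$ points.

View $f$ as a function of $N$ bits that ignores the additional bits. This does not change $R(f)$, and the parties ignore the additional bits when they form their systems. By Theorem C.1 and Lemma A.2, a protocol of cost $c$ for $\mathrm{CSD}_U$ computes $f(z)$ on legal pairs with cost $c+1$. Theorem A.1 and Lemma B.2 now give
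$$c+1=\Omega(Tk^2\log N)=\Omega\!\left(\frac{k^3\log n}{bL^2}\right)=\Omega\!\left(\frac{d^{3/2}\log n}{L^2d^{1/(2L)}}\right).$$

For all allowed $L$, this bound is $\Omega(d^{5/4}\log n/\log^2d)$. When $C$ is large enough, it absorbs the additive term $O(d\log n)$ of Lemma A.3. So it holds for proper learning as well. ∎

### D.2 Proofs of the Corollaries

*Proof of Corollary 1.3.* Take $n=d^{CL}$ and restrict the protocol to samples from the domain of Theorem 1.2. Two samples that satisfy the promise contain at most $2n$ examples in total. Error at most $\epsilon<1/(2n)$ therefore means that every example is labeled correctly. Each unit of communication can be written with $O(\log n)$ bits. Dividing the bound of Theorem 1.2 by $O(\log n)$ proves the claim. ∎

*Proof of Corollary 1.4.* Given an instance $(X,Y)$ of $\mathrm{CSD}_U$, consider the stream that lists $X$ with positive labels and then $Y$ with negative labels. It is linearly separable exactly when the hulls are disjoint. The parties simulate the algorithm by sending its memory at most twice per pass, for a total of $O(Ps)$ bits. Theorem 1.2 gives the bound. ∎
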